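# Discounting and pooling rules that commute with conditioning and marginalization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability; Desirable gambles; Discounting; Opinion pooling; Constant odds ratio model; Pairwise comparisons

## Abstract

This paper classifies the rules for discounting or combining finitely many imprecise probability models that commute with conditioning and marginalization on all finite spaces. No continuity, monotonicity or unanimity is assumed. For coherent sets of desirable gambles, every such rule agrees on rational-valued gambles with a *discounted pool*: some sources are selected, each undergoes a constant odds ratio discounting (or a one-sided limit of these), and the gambles accepted by all of them are kept. The agreement extends to all gambles if the rule also commutes with likelihood updating.

For compact convex sets of strictly positive probabilities, the classification is exact and stable. A rule that commutes up to $\varepsilon$ in Hilbert's projective metric is within $6\varepsilon$ of a discounted pool, whatever the numbers of sources and outcomes. Under the two classical pooling axioms, the exact classification also holds on a single finite space with at least four outcomes, and fails with three. Finally, we find all the commuting rules for compact sets of strictly positive probabilities that need not be convex.

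## 1. Introduction

Imprecise probabilities [1] often come from sources that are unreliable or that disagree. The information is then discounted, pooled, or both, and there are many competing ways of doing so [2–4]. A basic requirement is that the order of the calculations should not matter. The result should be the same whether an observation is incorporated before or after applying the rule, and whether irrelevant variables are removed before or after.

For precise probabilities this is too demanding. Linear pools commute with marginalization [5] and geometric pools commute with Bayesian updating, but Genest [6] showed that essentially only dictatorships do both. Precise distortions that commute with conditioning are studied in [7].

With imprecise results, two positive examples are known. The first is the convex hull of the opinions [4,8], which satisfies both requirements, as shown by Stewart and Ojea Quintana [9]. The second is the constant odds ratio, or density ratio, model [1,10]. Wasserman [11] characterized it, among neighbourhoods of a single precise prior, by its invariance under updating and marginalization. This is the closest earlier result to ours. Moral [12] formulates the corresponding discounting for arbitrary coherent sets of desirable gambles, as one of several possible definitions, and proves that it acts on pairwise comparisons by a simple multiplication.

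To our knowledge, the full list of rules has not been determined for imprecise inputs, nor for several sources with an imprecise result. Casanova, Miranda and Zaffalon [13] obtain oligarchy theorems for desirable gambles, but they assume independence of irrelevant alternatives and a Pareto condition, and the latter excludes discounting.

This paper shows that the two examples generate all the convex rules defined on all finite spaces. For desirable gambles this holds on rational gambles, and on all gambles when likelihood updating is included (Theorem 1). For strictly positive credal sets it holds exactly, even if the sources are known to be compatible, and it survives errors in the commutation (Theorem 2). There is also a version for one fixed space, which is the imprecise counterpart of Genest's theorem (Theorem 3). Without convexity new rules appear, and we determine all of them for compact sets of strictly positive probabilities (Theorem 4).

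The key to the convex case is that the two requirements force a rule to be *pairwise*: its verdict on a gamble depends only on how each source compares the gains of that gamble with its losses. We borrow the representation of a likelihood as an event in a larger space [14], and the splitting of outcomes used in Čencov's uniqueness theorem [15]. The quantity that emerges is known in finance as the gain–loss ratio [16].

Section 2 fixes the notation. Section 3 treats desirable gambles, Section 4 credal sets, and Section 5 sets that need not be convex. Section 6 gives the conclusions.

## 2. Basic concepts and notation

A gamble on a nonempty set $X$ is a bounded function $g:X\to\mathbb R$. We write $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$. The indicator of $H$ is $I_H$, and $g>0$ means that $g\ge0$ and $g\ne0$. A gamble is *mixed* if it takes both signs, and *rational* if it takes finitely many values, all rational.

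A set $D$ of gambles is *coherent* if it excludes $0$, contains every $g>0$, and is closed under sums and positive multiples. It then contains every gamble above one of its members. Intersections of coherent sets are coherent, and coherent sets can differ only on mixed gambles. The *vacuous* set contains no mixed gamble.

A *reduction* is a map $f$ from a nonempty subset $H\subseteq X$ onto a set $Y$. It transforms $D$ into the coherent set
$$f(D)=\{g:(g\circ f)I_H\in D\}$$
on $Y$, where the product is taken to be zero outside $H$. The identity of $H$ gives *conditioning*. The case $H=X$ gives *marginalization*, which includes relabelling. Every reduction is a composition of these two.

A *likelihood* is a gamble $\ell$ that is positive at every point. It updates $D$ to $D_\ell=\{g:\ell g\in D\}$.

Fix a number $n\ge1$ of sources. A *profile* is a list $\mathbf D=(D_1,\dots,D_n)$ of coherent sets on one space, and operations on profiles act componentwise. A *rule* $F$ assigns to each profile a coherent set $F(\mathbf D)$ on the same space. In Sections 2 and 3 the spaces may be either all nonempty finite sets or all nonempty sets. A rule is:

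- *invariant* if $F(f(\mathbf D))=f(F(\mathbf D))$ for every reduction $f$;
- *externally Bayesian* if $F(\mathbf D_\ell)=F(\mathbf D)_\ell$ for every likelihood $\ell$.

The constant odds ratio discounting [12] is
$$D^\delta=\{g:(1-\delta)g^+-g^-\in D\},\qquad 0\le\delta<1,$$
with $D^1$ vacuous. We also need its one-sided limits
$$D^{\delta+}=\bigcup_{\delta'>\delta}D^{\delta'}\quad(\delta<1),\qquad D^{\delta-}=\bigcap_{\delta'<\delta}D^{\delta'}\quad(\delta>0).$$
The symbols $\delta$, $\delta+$ and $\delta-$ are called *discounts*. A *discounted pool* is given by a nonempty $S\subseteq\{1,\dots,n\}$ and fixed discounts $d_i$:
$$G(\mathbf D)=\bigcap_{i\in S}D_i^{d_i}.$$

**Proposition 1.** *Every discounted pool is an invariant and externally Bayesian rule.*

**Proof.** For $\delta<1$, the map $g\mapsto(1-\delta)g^+-g^-=\min\{(1-\delta)g,g\}$ is superadditive and positively homogeneous, and it preserves $g>0$. So $D^\delta$ is coherent. These sets decrease with $\delta$, so their one-sided limits are coherent too.

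The linear maps $g\mapsto(g\circ f)I_H$ and $g\mapsto\ell g$ commute with taking positive and negative parts. Taking preimages under them therefore commutes with discounting, and it also commutes with unions and intersections. $\square$

## 3. Rules for sets of desirable gambles

### 3.1. Reduction to pairwise comparisons

Invariance refers only to events, but it already controls rational likelihoods.

**Lemma 1.** *If $F$ is invariant, $X$ is finite and $\ell$ is a rational likelihood, then $F(\mathbf D_\ell)=F(\mathbf D)_\ell$.*

**Proof.** After scaling, $\ell$ has values in $\{1,\dots,m\}$. On $X\times\mathbb Z_m$ consider the coherent sets
$$\widehat D_i=\Big\{k:\sum_{s}k(\cdot,s)\in D_i\Big\},$$
whose marginals on $X$ are the $D_i$. For $j\in\mathbb Z_m$, let
$$H_j=\{(x,j+s):x\in X,\ 0\le s<\ell(x)\}.$$
The projection of $H_j$ onto $X$ reduces $\widehat{\mathbf D}$ to $\mathbf D_\ell$. Hence, if $g\in F(\mathbf D_\ell)$, then $gI_{H_j}\in F(\widehat{\mathbf D})$ for every $j$.

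Each point $(x,s)$ lies in exactly $\ell(x)$ of the sets $H_j$, so these gambles add up to $\ell g$. Marginalizing gives $\ell g\in F(\mathbf D)$. Thus $F(\mathbf D_\ell)\subseteq F(\mathbf D)_\ell$. Applying this inclusion to $\mathbf D_\ell$ and $1/\ell$ gives the opposite one. $\square$

For a mixed gamble $g$, define
$$D|g=\{(a,b)\in\mathbb R^2:ag^++bg^-\in D\}.$$
This is a coherent set on two outcomes, which compares the gains of $g$ with its losses. With $e=(1,-1)$, we have $g\in D$ if and only if $e\in D|g$. Let $W$ be the set of profiles $\mathbf E$ on $\{1,2\}$ such that $e\in F(\mathbf E)$.

**Proposition 2.** *If $F$ is invariant, then for every mixed rational gamble $g$,*
$$g\in F(\mathbf D)\iff \mathbf D|g\in W.\tag{1}$$
*If $F$ is also externally Bayesian, this holds for every mixed gamble.*

**Proof.** Let $\ell$ equal $|g|$ where $g\ne0$, and $1$ elsewhere. Let $f$ send $\{g>0\}$ to $1$ and $\{g<0\}$ to $2$. Then $D|g=f(D_\ell)$. If $F$ commutes with $\ell$, we obtain $F(\mathbf D)|g=F(\mathbf D|g)$, which gives (1).

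For rational $g$, first marginalize to the finite set of its values. Lemma 1 then supplies the commutation with $\ell$. $\square$

### 3.2. The classification

For a coherent set $E$ on two outcomes, put
$$R(E)=\{c>0:(c,-1)\in E\}.$$
This set is empty or a half-line unbounded above.

**Lemma 2.** *Let $F$ be invariant and $W\ne\emptyset$. Then $W$ is a product $W_1\times\dots\times W_n$, and for each $i$:*

*(a) if $E\in W_i$ and $R(E)\subseteq R(E')$, then $E'\in W_i$;*

*(b) if $1\notin R(E)$ for some $E\in W_i$, then $W_i$ contains every coherent set on two outcomes.*

**Proof.** Write gambles on four outcomes as $(z,z')$, with $z,z'\in\mathbb R^2$. Call a triple $(E,E',E'')$ *realizable* if some coherent $D$ satisfies
$$D|(e,0)=E,\qquad D|(0,e)=E',\qquad D|(e,e)=E''.$$
By (1) and closure under sums, if $\mathbf E,\mathbf E'\in W$ and every $(E_i,E_i',E_i'')$ is realizable, then $\mathbf E''\in W$.

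The lexicographic sum
$$E\triangleright E'=\{(z,z'):z\in E,\text{ or }z=0\text{ and }z'\in E'\}$$
is coherent and realizes $(E,E',E)$. Giving priority to the second block instead defines $E\triangleleft E'$, which realizes $(E,E',E')$. So we may choose each component from either of two members of $W$ and remain in $W$. Hence $W$ is the product of its projections $W_i$.

Intersecting these two lexicographic sums realizes $(E,E',E\cap E')$. If $E\subseteq E''$, then $(E''\triangleright E)\cap(E\triangleleft E'')$ realizes $(E,E,E'')$. Therefore each $W_i$ is closed under finite intersections and under passing to coherent supersets.

Let $L=\{(a,b):a>0,\text{ or }a=0\text{ and }b>0\}$. Take $\mathbf E\in W$ and $D_i=E_i\triangleright E_i$. Then $(0,e)\in F(\mathbf D)$, so the larger gamble $g=((1,0),e)$ is also in $F(\mathbf D)$. Since $D_i|g=L$, we have $L\in W_i$ for every $i$.

For (a), the inclusion $R(E)\subseteq R(E')$ implies $E\cap L\subseteq E'$. Thus $E'\in W_i$.

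For (b), consider $g=(e,0)$ and $g'=(-e,e)$, whose sum is $(0,e)$. Let $U=\{(a,b):a+b>0\}$ represent equiprobability, and let $V$ be vacuous. Give source $i$ the model $U\triangleright V$, and every other source the model $L\triangleleft L$.

Both $R(D_i|g)$ and $R(D_i|g')$ contain $(1,\infty)$, which contains $R(E)$. For the other sources both sets equal $(0,\infty)$. By (a) and (1), $g$ and $g'$ belong to $F(\mathbf D)$, and so does their sum. Hence $V=D_i|(0,e)\in W_i$. As $R(V)=\emptyset$, part (a) finishes the proof. $\square$

**Theorem 1.** *(a) For every invariant rule $F$ there is a discounted pool $G$ such that $F(\mathbf D)$ and $G(\mathbf D)$ contain the same rational gambles, for every profile $\mathbf D$.*

*(b) A rule is invariant and externally Bayesian if and only if it is a discounted pool.*

**Proof.** By Propositions 1 and 2, it suffices to find a discounted pool that accepts a mixed gamble $g$ exactly when $\mathbf D|g\in W$. If $W=\emptyset$, take $S=\{1\}$ and $d_1=1$.

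Otherwise, let $S$ consist of the sources for which $W_i$ is not the family of all coherent sets. It is nonempty, since $F$ cannot accept both $e$ and $-e$. For $i\in S$, put
$$\gamma=\sup_{E\in W_i}\inf R(E).$$
By Lemma 2(b), $\gamma\le1$. By Lemma 2(a), membership of $E$ in $W_i$ depends only on $R(E)$. It holds when $\inf R(E)<\gamma$ and fails when $\inf R(E)>\gamma$, where $\inf\emptyset=\infty$.

If $\gamma=0$, membership means $R(E)=(0,\infty)$, which corresponds to the discount $1-$.

If $\gamma>0$, put $\delta=1-\gamma$. Only the half-lines $[\gamma,\infty)\supset(\gamma,\infty)$ remain to be decided, and there are three possibilities:

- Neither is admitted. This is the discount $\delta+$.
- Only the first is admitted. This is the discount $\delta$.
- Both are admitted. Then $\gamma<1$ by Lemma 2(b), and this is the discount $\delta-$.

In each case the resulting discount $d_i$ satisfies $D_i|g\in W_i\iff g\in D_i^{d_i}$. $\square$

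Between $gI_H$ and $(g+\eta)I_H$ there is a rational gamble for every $\eta>0$. So part (a) determines all the lower previsions of $F(\mathbf D)$, conditional on any nonempty event. The remaining freedom concerns only the boundary, and it does occur.

**Example 1.** On finite spaces, with $n=1$, let $F(D)$ consist of the positive combinations of rational gambles in $D$. This rule is invariant. Indeed, given finitely many rational gambles, the nonnegative coefficient vectors that produce a gamble of the form $(g\circ f)I_H$ form a rational polyhedral cone, and such a cone is generated by rational vectors.

The rule keeps $(1,-1)$ from the smallest coherent set containing it, which only the discount $0$ does. However, it loses $(\sqrt2,-1)$ from the smallest coherent set containing that gamble. So it is not a discounted pool.

## 4. Credal sets

The previous proof uses lexicographic models, in which some events are infinitely more probable than others. We now show that the classification does not depend on them.

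From here on all spaces are finite. A *model* is a nonempty compact set $K$ of strictly positive mass functions. In this section all models, whether inputs or results, are also convex. A positive vector stands for its normalization, and $p(u)=\sum_xp(x)u(x)$. A reduction sends $p$ to the vector $y\mapsto\sum_{f(x)=y}p(x)$, and a likelihood sends it to $\ell p$.

Discounting and discounted pools now take the form
$$K^\delta=\{hp:p\in K,\ 1-\delta\le h\le1\},\qquad G(\mathbf K)=\operatorname{conv}\bigcup_{i\in S}K_i^{\delta_i},$$
where $S\neq\emptyset$ and all discounts lie in $[0,1)$.

A *pair* $(u,v)$ consists of two nonzero nonnegative gambles with disjoint supports. Let $K[u,v]$ be the interval $\{p(u)/p(v):p\in K\}$, and let $t_K(u,v)$ be its minimum. By separation, $K\subseteq K'$ if and only if $t_K\ge t_{K'}$. Moreover,
$$t_{G(\mathbf K)}(u,v)=\min_{i\in S}(1-\delta_i)\,t_{K_i}(u,v).\tag{2}$$
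This formula shows that discounted pools are invariant and externally Bayesian.

Hilbert's projective metric is $d(p,q)=\log\max(p/q)-\log\min(p/q)$. We also write $d$ for the associated Hausdorff distance. Since $K^\delta$ is the closed neighbourhood of $K$ of radius $-\log(1-\delta)$, convex models satisfy
$$d(K,K')=\sup_{(u,v)}\big|\log t_K(u,v)-\log t_{K'}(u,v)\big|.$$

### 4.1. Exact and approximate invariance

We allow a rule to be defined on any one of three domains, taken over all finite spaces:

- all profiles;
- the *compatible* profiles, for which $\bigcap_iK_i\ne\emptyset$;
- the *precise* profiles, for which every $K_i$ is a singleton.

A rule is *$\varepsilon$-invariant* if $d(F(f(\mathbf K)),f(F(\mathbf K)))\le\varepsilon$ for every reduction and every profile in its domain.

A profile on two outcomes is a list $\mathbf J$ of compact intervals in $(0,\infty)$ for the odds $p(1)/p(2)$. Let $\phi(\mathbf J)$ be the lowest odds in the result of $F$.

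**Lemma 3.** *Let $F$ be $\varepsilon$-invariant and $\theta=\exp(-\varepsilon)$. For profiles in its domain:*

*(a) $\theta^3\le t_{F(\mathbf K)}(u,v)/\phi(\mathbf K[u,v])\le\theta^{-3}$ for every rational pair $(u,v)$.*

*(b) $\phi(\lambda\mathbf J)\ge\theta^2\lambda\,\phi(\mathbf J)$ for every rational $\lambda>0$.*

*(c) $\phi(\mathbf J\cdot\mathbf J)\ge\theta^3\phi(\mathbf J)^2$, where $[a,b]\cdot[a,b]=[a^2,b^2]$.*

*(d) If each $J_i$ lies in the interior of $\operatorname{conv}(J_i^1\cup\dots\cup J_i^k)$, then $\phi(\mathbf J)\ge\theta^4\min_j\phi(\mathbf J^j)$.*

**Proof.** Let $\ell$ have values in $\{1,\dots,m\}$. Split each outcome into $m$ equally probable parts to obtain $\widehat{\mathbf K}$, and take the sets $H_j$ of Lemma 1. Every $q\in F(\widehat{\mathbf K})$ satisfies
$$q(uI_{H_j})\ge\theta\,t_{F(\ell\mathbf K)}(u,v)\,q(vI_{H_j}).$$
Summing over $j$ and marginalizing gives
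$$t_{F(\mathbf K)}(\ell u,\ell v)\ge\theta^2\,t_{F(\ell\mathbf K)}(u,v).$$
By scaling, this holds for every rational likelihood. Using $1/\ell$, it also holds with the two $t$-values exchanged.

Taking $\ell=(\lambda,1)$ proves (b). For (a), let $A$ and $B$ be the supports of $u$ and $v$. Apply the two inequalities to the pair $(I_A,I_B)$, with $\ell=u+v$ on $A\cup B$ and $\ell=1$ elsewhere. Then reduce to $\{A,B\}$, which costs one more factor $\theta$.

For (c), use three outcomes and define $K_i$ by $p(1)/p(2)\in J_i$ and $p(2)/p(3)\in J_i$. The range of $p(1)/p(3)$ is $J_i\cdot J_i$. Every $q\in F(\mathbf K)$ has $q(1)/q(3)\ge(\theta\phi(\mathbf J))^2$, and conditioning on $\{1,3\}$ gives the claim.

For (d), describe a mass function on $\{1,2\}\times\{1,\dots,k\}$ by
$$r_j=\frac{p(1,j)}{p(2,j)},\qquad w_j=\frac{p(2,j)}{\sum_sp(2,s)}.$$
Its marginal odds are $\sum_jw_jr_j\ge\min_jr_j$. Apply this to the members of $F(\mathbf K)$. If a profile $\mathbf K$ has conditional odds $\mathbf J^1,\dots,\mathbf J^k$ and marginal odds $\mathbf J'$, we get
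$$\phi(\mathbf J')\ge\theta^2\min_j\phi(\mathbf J^j).\tag{3}$$
In the precise domain, choose positive weights for each source so that $\mathbf J'=\mathbf J$. This proves (d). In the other two domains we use (3) twice.

*Widening.* Define $K_i$ by $r_j\in J_i^j$ and $w_j\ge\eta$ for all $j$. As $\eta\to0$, its marginal interval $J_i'$ tends to the convex hull of the $J_i^j$. Fix $\eta$ so that each $J_i$ lies in the interior of $J_i'$.

*Narrowing.* With two columns, define a new $K_i$ by
$$r_1,r_2\in J_i',\qquad w_1,w_2\ge\eta',\qquad w_1r_1+w_2r_2\in J_i.$$
Its marginal interval is $J_i$, as is seen by taking $r_1=r_2$. For small $\eta'$, both conditional intervals equal $J_i'$. Indeed, given $c\in J_i$ and any $r_1\in J_i'$, take $w_1=\eta'$ and $r_2=(c-\eta'r_1)/(1-\eta')\in J_i'$.

All these constraints are linear in $p$, so they define convex models. All the constructions in this proof yield compatible profiles from compatible ones. Combining the two instances of (3) proves (d). $\square$

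**Theorem 2.** *On any of the three domains, if $F$ is $\varepsilon$-invariant, there is a discounted pool $G$ such that*
$$d(F(\mathbf K),G(\mathbf K))\le6\varepsilon$$
*for every profile in the domain. In particular, the invariant rules are exactly the discounted pools.*

**Proof.** Define
$$c_i=\sup_{\mathbf J}\frac{\phi(\mathbf J)}{\min J_i}\in(0,\infty],\qquad \mu(\mathbf J)=\min_i\,(c_i\min J_i).$$
Then $\phi\le\mu$. Lemma 3(c) gives $c_i\ge\theta^3c_i^2$, so either $c_i=\infty$ or $c_i\le\theta^{-3}$.

Fix $\mathbf J$ and $0<s<\mu(\mathbf J)$. For each $i$, the definition of $c_i$ provides a profile $\mathbf J^i$ and a rational number $\lambda_i$ with
$$\frac{s}{\phi(\mathbf J^i)}<\lambda_i<\frac{\min J_i}{\min J_i^i}.$$
The $i$th interval of $\lambda_i\mathbf J^i$ starts strictly below $J_i$, and $\phi(\lambda_i\mathbf J^i)\ge\theta^2s$ by Lemma 3(b). For a large rational $\lambda_0$, each interval $\lambda_0J_i$ lies strictly above $J_i$, and $\phi(\lambda_0\mathbf J)\ge\theta^2s$.

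Lemma 3(d), applied to these $n+1$ profiles, gives $\phi(\mathbf J)\ge\theta^6s$. Therefore
$$\theta^6\mu\le\phi\le\mu.$$
As $\phi$ is finite, $S=\{i:c_i<\infty\}$ is nonempty. Put $1-\delta_i=\theta^3c_i\in(0,1]$ for $i\in S$.

By (2), the resulting pool has $t_{G(\mathbf K)}(u,v)=\theta^3\mu(\mathbf K[u,v])$, which is within a factor $\theta^{-3}$ of $\phi(\mathbf K[u,v])$. By Lemma 3(a), it is within a factor $\theta^{-6}$ of $t_{F(\mathbf K)}(u,v)$ for rational pairs. Continuity in $(u,v)$ extends this to all pairs. $\square$

A rule is *unanimous* if $F(K,\dots,K)=K$, and *anonymous* if permuting the sources does not change its result.

**Corollary 1.** *In the setting of Theorem 2:*

*(a) For one source, the invariant rules are the constant odds ratio discountings.*

*(b) The convex hull is the only invariant, unanimous and anonymous rule.*

*(c) Every invariant rule has a source $i$ such that $F(\mathbf K)\supseteq K_i$ for all $\mathbf K$, even if it is defined only on compatible profiles.*

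*(d) An $\varepsilon$-invariant rule with precise inputs and precise results always stays within $6\varepsilon$ of one fixed source.*

**Proof.** Part (a) is the case $n=1$. For (b), unanimity and (2) force all the discounts to vanish, and anonymity then forces $S=\{1,\dots,n\}$. Parts (c) and (d) follow from $K_i\subseteq G(\mathbf K)$ for $i\in S$. $\square$

**Example 2.** Discounting preserves pairwise specifications [12, Proposition 11]. No discounted pool with $|S|\ge2$ does. Give one source in $S$ the opinion $(1,\eta,\eta^2)$ and all the others $(\eta^2,\eta,1)$. A set defined by ratio bounds that contains both also contains their geometric mean, which is uniform. The pool, however, gives the second outcome an upper probability of order $\eta$.

### 4.2. A single possibility space

Classical pooling theory works on one fixed space and does not assume invariance under relabelling. Its form of the marginalization requirement [5,9] is that the rule be *eventwise*: the pooled probability interval of each event $A$ depends only on the sources' intervals for $A$, through a function that may depend on $A$.

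**Theorem 3.** *Let $X$ be a fixed finite space with $|X|\ge4$. A rule defined on all profiles on $X$, or on all precise profiles on $X$, is eventwise and externally Bayesian if and only if it is a discounted pool.*

**Proof.** Formula (2) gives the "if" part. Conversely, for each nonempty proper event $A$ there is a function $\phi_A$ such that
$$t_{F(\mathbf K)}(u,v)=\phi_A(\mathbf K[u,v])\tag{4}$$
when $(u,v)=(I_A,I_{X\setminus A})$. Updating by $u+v$ extends (4) to all pairs with supports $A$ and $X\setminus A$. In particular, $\phi_A$ is positively homogeneous.

We claim that $\phi_A$ is continuous. Suppose that corresponding endpoints of $\mathbf J$ and $\mathbf J'$ have ratios in $(1/\lambda,\lambda)$. If $|A|\ge2$, take $u=I_A$ and $v=I_{X\setminus A}$, and let $u'$ be supported on $A$ and take there exactly the two values $\lambda$ and $1/\lambda$.

Whenever $r'/r\in(1/\lambda,\lambda)$, some positive $p$ has $p(u)/p(v)=r$ and $p(u')/p(v)=r'$. Let $K_i$ be the segment joining such a $p$ for the left endpoints of $J_i,J_i'$ to one for their right endpoints, using a single $p$ in the precise case. Then $\mathbf K[u,v]=\mathbf J$ and $\mathbf K[u',v]=\mathbf J'$. Since $u/\lambda\le u'\le\lambda u$, equation (4) gives
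$$1/\lambda\le\phi_A(\mathbf J')/\phi_A(\mathbf J)\le\lambda.$$
If $|A|=1$, vary $v$ instead. This proves the claim.

By continuity, (4) holds whenever the supports are merely contained in $A$ and $X\setminus A$. Taking indicators of single outcomes gives $\phi_A=\phi_{\{x\}}$ for every $x\in A$. Applying this to two-element events shows that all the $\phi_A$ equal one function $\phi$. So (4) holds with $\phi$ for every pair.

Any profile on at most four outcomes can be lifted to $X$ by splitting an outcome evenly. Hence parts (a)–(c) of Lemma 3 hold with $\theta=1$, and so does (3) for $k=2$.

Part (d) follows as well. In the precise case, a positive average of $k$ numbers is obtained by successive averages of two. In the general case, widening with $k=2$ and letting $\eta\to0$ shows that $\phi$ at the componentwise convex hull of two profiles is at least the smaller of their values. We iterate this and then narrow, which needs only four outcomes.

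The proof of Theorem 2 now applies with $\varepsilon=0$. $\square$

**Example 3.** Three outcomes are not enough. For two positive mass functions on three outcomes, let
$$\sigma(g)=\frac{p_1(g^-)}{p_1(g^+)}+\frac{p_2(g^-)}{p_2(g^+)},\qquad C=\{g:g^+\ne0,\ \sigma(g)\le1\}.$$
Every $g\in C$ has $p_1(g),p_2(g)>0$. The section of $C$ by the plane $p_1(g)=1$ is closed and star-shaped about the constant $1$. By the Tietze–Nakajima theorem [17], a closed, connected and locally convex subset of Euclidean space is convex. Local convexity needs checking only where $\sigma=1$, and up to relabelling there are three sign patterns.

- For $(+,-,-)$, the condition $\sigma\le1$ is linear.
- For $(+,+,-)$, it reads $-g(3)\le\big(\sum_ip_i(3)/p_i(g^+)\big)^{-1}$, and the right side is concave.
- Near a point with pattern $(+,0,-)$, put $a_i=p_i(1)g(1)$, $s_i=p_i(2)g(2)$ and $b_i=-p_i(3)g(3)$. The two adjacent formulas for the $i$th summand differ by
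$$\frac{b_i}{a_i+s_i}-\frac{b_i-s_i}{a_i}=\frac{s_i\,p_i(g)}{a_i(a_i+s_i)},$$
which has the sign of $g(2)$. So $\sigma$ is locally the larger of its two formulas, and $C$ is locally an intersection of two convex sets.

Thus $C\cup\{0\}$ is a closed convex cone. Intersect these cones over $p_1\in K_1$ and $p_2\in K_2$, and let $F(K_1,K_2)$ be the associated credal set. Then
$$t_{F(K_1,K_2)}=\big(1/t_{K_1}+1/t_{K_2}\big)^{-1}.$$
This rule has strictly positive results and is eventwise and externally Bayesian, but it is not of the form (2).

## 5. Sets of probabilities without convexity

Some authors prefer to keep the set of opinions without forming mixtures [18]. We now let inputs and results be arbitrary models, that is, nonempty compact sets of strictly positive mass functions. Rules are defined over all finite spaces, either on all profiles or on the precise ones.

A *type* is a nonempty finite list $\tau=((i_1,\delta_1),\dots,(i_k,\delta_k))$ of sources and numbers in $[0,1)$. A source may be repeated. Put
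$$G_\tau(\mathbf K)=\Big\{\sum_j\lambda_jh_jp_j:\ p_j\in K_{i_j},\ 1-\delta_j\le h_j\le1,\ \lambda_j\ge0\text{ not all zero}\Big\}.$$
This rule is invariant. A reduction replaces each $h_j$ by its averages over the fibres, every admissible function arises in this way, and the normalizations are absorbed by the $\lambda_j$.

Given an invariant rule $F$, call $\tau$ *valid* if $G_\tau(\mathbf K)\subseteq F(\mathbf K)$ throughout its domain. Let $M$ be the largest odds allowed by $F$ on two outcomes when every source is uniform. Testing on this profile shows that valid types have $1-\delta_j\ge1/M$.

The summation in Lemma 1 relied on convexity. We replace it by a random choice.

**Lemma 4.** *If $F$ is invariant and $\kappa$ is a nonnegative $Y\times X$ matrix without zero rows, then $\kappa F(\mathbf K)\subseteq F(\kappa\mathbf K)$. In particular, $F$ is externally Bayesian.*

**Proof.** First, if all the sources give the same precise odds $s\le1$ on two outcomes, the pooled odds are at most $M$. For $s<1$, this follows by pooling the common opinion $(s,1-s,1)$ and using $q(1)/q(3)\le(q(1)+q(2))/q(3)\le M$.

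Scale $\kappa$ so that its column sums are at most $1$. For large $m$ write
$$\kappa(y,x)=k(y,x)/m+r(y,x),$$
with $k(y,x)$ an integer and $0\le r(y,x)<1/m$. Split each $x$ into the following pieces, using the same fractions for all the sources:

- a remainder piece of fraction $r(y,x)$ for each $y$ with $r(y,x)>0$;
- as many regular pieces of fraction $1/m$ as still fit;
- at most one smaller leftover piece.

The number $m_x$ of regular pieces satisfies $m_x=m-O(1)$ and $m_x\ge\sum_yk(y,x)$.

By invariance, any $q\in F(\mathbf K)$ is the marginal of some $\widehat q$ in the pool of the refined profile. Conditioning on two pieces of $x$ shows that each piece has at most $M$ times the $\widehat q$-mass of any regular piece of $x$. So every piece has mass $O(1/m)$.

For each $x$, assign $k(y,x)$ regular pieces to each $y$, disjointly and uniformly at random. Assign the remainder pieces to their $y$, and discard all the other pieces. Every such reduction sends the refined profile exactly to $\kappa\mathbf K$, so it sends $\widehat q$ into $F(\kappa\mathbf K)$.

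The mass sent from $x$ to $y$ has mean $\kappa(y,x)q(x)+O(1/m)$. The selection indicators are negatively correlated, so its variance is at most the sum of the squared masses, which is $O(1/m)$. Hence suitable assignments give images converging to $\kappa q$. As $F(\kappa\mathbf K)$ is closed, it contains $\kappa q$.

For the last assertion, use a diagonal matrix and its inverse. $\square$

**Proposition 3.** *Let $F$ be invariant on precise profiles. Every $q\in F(\mathbf p)$ belongs to $G_\tau(\mathbf p)$ for some valid type without repeated sources.*

**Proof.** On $X\times\{1,\dots,n\}$ define $p_i^\eta(x,j)=p_i(x)A^\eta_{ij}$, where $A^\eta$ is the stochastic matrix with all off-diagonal entries equal to a small $\eta>0$. Choose $q^\eta\in F(\mathbf p^\eta)$ with marginal $q$. Along some sequence $\eta\to0$ these converge to a vector $q^0$.

Write $q^0(x,i)=h_i(x)p_i(x)$, so that $q=\sum_ih_ip_i$. Let $\tau$ list the sources with $h_i\ne0$, with $1-\delta_i=\min h_i/\max h_i$. Then $q\in G_\tau(\mathbf p)$, where for the moment we allow $\delta_i=1$.

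Now take any precise profile $\widetilde{\mathbf p}$ on a space $Y$. Choose numbers $\lambda_i>0$, and weights $w_i(y,x)>0$ with $\sum_xw_i(y,x)=1$. The vectors
$$\widetilde q(y)=\sum_i\lambda_i\widetilde p_i(y)\sum_xw_i(y,x)h_i(x)$$
obtained in this way are dense in $G_\tau(\widetilde{\mathbf p})$. Consider matrices of the form
$$\kappa^\eta(y,(x,j))=z_j^\eta(y)\,w_j(y,x)/p_j(x).$$
For each $y$, the $n$ equations $(\kappa^\eta p_i^\eta)(y)=\lambda_i\widetilde p_i(y)$ form a linear system in $z^\eta(y)$, whose matrix tends to the identity as $\eta\to0$. For small $\eta$ it therefore has a positive solution, with $z_j^\eta(y)\to\lambda_j\widetilde p_j(y)$.

By Lemma 4, $\kappa^\eta q^\eta\in F(\widetilde{\mathbf p})$, and these vectors converge to $\widetilde q$. By closedness, $G_\tau(\widetilde{\mathbf p})\subseteq F(\widetilde{\mathbf p})$. Since results are strictly positive, every $\delta_i<1$, and $\tau$ is valid. $\square$

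**Lemma 5.** *An invariant rule on all profiles satisfies $d(F(\mathbf K),F(\mathbf K'))\le\max_id(K_i,K_i')$.*

**Proof.** Let $\rho$ be the right side. Choose $\alpha>1$ and $\lambda>\alpha\exp\rho$. For $p\in K_i$ and $p'\in K_i'$ with $d(p,p')\le\rho$, scale $p'$ so that $\min(p'/p)=\alpha$. There is a unique vector $p^*$ on $X\times\{0,1\}$ such that
$$p^*(x,0)+p^*(x,1)=p(x),\qquad p^*(x,0)+\lambda p^*(x,1)=p'(x),$$
and it is strictly positive. These vectors form a compact set $K_i^*$, which the two displayed linear maps send onto $K_i$ and $K_i'$.

By invariance and Lemma 4, the same maps send $F(\mathbf K^*)$ onto $F(\mathbf K)$ and $F(\mathbf K')$. Their values at any one point are at distance at most $\log\lambda$. Finally, let $\alpha\to1$ and $\log\lambda\to\rho$. $\square$

**Theorem 4.** *On all profiles, or on precise profiles, a rule is invariant if and only if*
$$F(\mathbf K)=\overline{\bigcup_{\tau\in\mathcal T}G_\tau(\mathbf K)}\tag{5}$$
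*for a nonempty family $\mathcal T$ of types whose discounts are bounded away from $1$.*

**Proof.** The bound on the discounts keeps the union inside a compact set of strictly positive mass functions. There, reductions commute with closures, so (5) defines an invariant rule.

Conversely, let $\mathcal T$ be the family of valid types. Proposition 3 settles the precise domain, so suppose that $F$ is defined on all profiles.

Take a profile of finite sets $K_i=\{p_j:j\in S_i\}$, where the $S_i$ partition $\{1,\dots,k\}$, and let $q\in F(\mathbf K)$. For $N\ge2$, define a rule $F_N$ for $kN$ precise opinions $p_{j,s}$ by applying $F$ to the sets $\{p_{j,s}:j\in S_i,\ s\le N\}$. It is invariant.

Apply Proposition 3 to $F_N$ at $p_{j,s}=p_j$. In the resulting type, keep for each $j$ that occurs only one copy, with the largest discount. Deleting entries preserves validity. The vector $q$ is still represented, since the terms involving the same $p_j$ can be added together.

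This gives a type $\tau_N$ for the original sources, with at most $k$ entries, such that $q\in G_{\tau_N}(\mathbf K)$. Moreover, $G_{\tau_N}(\mathbf K')\subseteq F(\mathbf K')$ whenever each $K_i'$ has fewer than $N$ elements, because the unused copies can list all of $K_i'$. In particular, its discounts are at most $1-1/M$.

Along a subsequence, the sources in $\tau_N$ are constant and the discounts converge. The limit type $\tau$ has $q\in G_\tau(\mathbf K)$, and $G_\tau(\mathbf K')\subseteq F(\mathbf K')$ for all profiles of finite sets. Such profiles are dense, so Lemma 5, applied to $F$ and $G_\tau$, shows that $\tau$ is valid.

Thus (5) holds for profiles of finite sets. Both sides are invariant rules, so Lemma 5 extends it to all profiles. $\square$

**Corollary 2.** *On precise profiles, the invariant unanimous rules are exactly*
$$F(\mathbf p)=\bigcup_{S\in\Delta}\operatorname{conv}\{p_i:i\in S\},$$
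*where $\Delta$ is a nonempty family of nonempty sets of sources, closed under taking nonempty subsets. Exactly $n$ of them are anonymous: for $k=1,\dots,n$, the set of all mixtures of at most $k$ opinions.*

**Proof.** Unanimity forces all the discounts in (5) to vanish, and every rule of the displayed form is unanimous. Affinely independent opinions show that different families $\Delta$ give different rules. Anonymity therefore means that membership in $\Delta$ depends only on $|S|$. $\square$

The case $k=1$ is the set of opinions [18], and $k=n$ is convex pooling [9]. For three sources there is exactly one further anonymous rule, which returns the three sides of the triangle of opinions.

## 6. Conclusions and future work

Commuting with conditioning and marginalization singles out the constant odds ratio discounting, exactly for strictly positive credal sets and up to boundary gambles for sets of desirable gambles. With several sources, the only further operation that preserves convexity is to keep what the discounted sources agree on. A convex rule that gains precision by conjunction, or that reaches a weighted compromise, must therefore depend on the order of the calculations. Theorem 2 shows that this dependence is unbounded unless the rule stays at bounded distance from a discounted pool.

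Several questions remain open. We have not described all the boundary behaviours illustrated by Example 1, nor all the rules on three outcomes. Zero probabilities are covered only in the language of desirable gambles, and credal sets updated by regular extension need a separate treatment. We also do not know whether the classification without convexity is stable.
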